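# The price of restricting calibration designs to the field locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of the parameters of a computer code involves the code only at the $n$ control inputs where field measurements were taken. Simulations for calibration are therefore often confined to these inputs. We determine how many extra runs this can cost. The code has a Gaussian process prior with known mean and covariance, the measurement errors are Gaussian with known variance, and performance is averaged over this model.

Any sequential design of $M$ runs can be reproduced, to a fixed accuracy in total variation, by $n^2M$ runs at the field locations, up to factors logarithmic in $n$ and in the signal-to-noise ratio. The same holds for the Kullback–Leibler error of the surrogate posterior, with one more factor, logarithmic in the effective size of the parameter space. The exponent 2 cannot be lowered, even for stationary isotropic covariances, if $n$ control variables are allowed. The worst-case exponent is 1 when the covariance is separable or when the design to be matched is fixed in advance. The cost is polylogarithmic for separable product Matérn covariances of half-integer smoothness, in fixed dimension, when the field locations form a grid.

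## 1 Introduction

Bayesian calibration of an expensive code replaces the code by a Gaussian process emulator (GPE) fitted to a limited number of runs (Kennedy and O'Hagan, 2001). A run has two kinds of inputs: control variables $x$, which describe the physical conditions, and parameters $\tau$. Damblin et al. (2018) proposed to judge a design by the Kullback–Leibler (KL) divergence between the actual posterior distribution (APD) of the parameters and the surrogate posterior distribution (SPD) given by the emulator. This divergence depends on the emulator only at the field locations $\mathbf X^f$, so their algorithms choose $x$ in $\mathbf X^f$. They left open whether searching over all $x$ could do better.

Later work has gone both ways. Huang et al. (2020) build their surrogates entirely at the field locations. Koermer et al. (2023), Sürer (2024) and Oliveira et al. (2024) let the design choose $x$, so as to exploit correlations between locations. The evidence on either side is numerical. The theory of surrogate posteriors gives convergence results for particular designs (Stuart and Teckentrup, 2018; Helin et al., 2023; Kim and Sanz-Alonso, 2024; Lartaud et al., 2024; Li, 2026). There, one evaluation returns the whole forward map or likelihood, and the choice of $x$ does not arise.

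This paper compares the two classes of designs directly. By the *price of restriction* we mean the factor by which a budget must be multiplied so that a design confined to $\mathbf X^f$ does as well, up to a fixed tolerance, as a given free design. Under the Gaussian model of Section 2, with $n$ field locations, the results are as follows.

| Covariance | Design to be matched | Worst-case price |
|---|---|---|
| arbitrary | sequential | $n^2$, up to logarithms |
| arbitrary | fixed in advance | $n$, up to a logarithm |
| separable in $x$ and $\tau$ | sequential | $n$, up to a constant |
| separable, half-integer product Matérn in $x\in[0,1]^d$, with $\mathbf X^f$ a grid | sequential | at most a $d$-th power of a logarithm |

The logarithms are specified in the theorems. For the KL criterion, the first line includes the logarithm of the effective size of the parameter space.

The first line is the main result. One might expect a price near 1, because for mean-square approximation a sample from the region of interest is nearly as good as arbitrary linear measurements (Chen et al., 2022; Krieg and Ullrich, 2026). One might also expect at most $n$, because $n$ runs evaluate the likelihood exactly at one parameter value. In fact a free run can gain a factor $n$ twice. It can see at full strength an effect that is faint at every field location, and it can be aimed at the combination of such effects that the observed data make informative.

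The first quadratic example uses a stationary isotropic covariance with $d=n$ control variables. Its gap is $nd$, up to logarithms, in lower dimension. Without stationarity the quadratic gap occurs in every dimension.

Several ingredients are borrowed. Comparing experiments by simulation is due to Le Cam (1964). Running the code at draws from the current surrogate posterior is a familiar device (see Roberts et al., 2026). Charging each draw to a finite information budget follows Srinivas et al. (2010) and Russo and Van Roy (2016). The separable bounds rest on a known Markov property (O'Hagan, 1998) and on the screening effect (Stein, 2002). To our knowledge, the quadratic lower bound and the matching upper bound are new.

Section 2 sets out the framework. Section 3 gives the upper bounds, and Section 4 gives two examples showing that the exponents are sharp. Section 5 concludes. The longer proofs follow the conclusion.

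## 2 Calibration framework

### 2.1 Notations and modeling

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal T\subset\mathbb R^p$ be Borel sets of control variables and parameters, and let $\mathbf X^f=\{x_1,\dots,x_n\}\subset\mathcal X$. The code is $Y(x,\tau)$, and $G(\tau)=(Y(x_i,\tau))_{i\le n}$ is its vector of outputs at the field locations. The field data are
$$
z=G(\theta)+\lambda\epsilon,\qquad \theta\sim\pi,\quad \epsilon\sim\mathcal N(0,I_n),
$$
where $Y,\theta,\epsilon$ are independent and $\lambda>0$ is known. Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values may change from line to line.

### 2.2 Gaussian process emulator

We take
$$
Y(v)=m(v)+\langle\varphi(v),\xi\rangle,\qquad v\in\mathcal X\times\mathcal T,
$$
where $\xi$ is a sequence of independent standard normal variables, $m$ and $\varphi:\mathcal X\times\mathcal T\to\ell^2$ are known and measurable, and $\|\varphi\|\le\sigma$. Every bounded continuous covariance has such a representation. The covariance is *separable* if it has the form $k_{\mathcal X}(x,x')\,k_{\mathcal T}(\tau,\tau')$.

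A *design of size $M$* selects $M$ inputs in turn, each as a measurable function of $z$, of the earlier outputs and of an independent random seed. We write $D$ both for the design and for its transcript, which includes the seed. The design is *one-shot* if its inputs are constants, and *restricted* if they always lie in $\mathbf X^f\times\mathcal T$. Restricted designs may proceed one run at a time.

### 2.3 Calibration using a GPE

Let $\mathcal L(\tau)=\mathcal N(z;G(\tau),\lambda^2I_n)$ be the likelihood. Let $\mu_D(\tau)$ and $V_D(\tau)$ be the kriging mean and covariance of $G(\tau)$. The surrogate likelihood is
$$
\mathcal L^C_D(\tau)=\mathcal N\big(z;\mu_D(\tau),V_D(\tau)+\lambda^2I_n\big).
$$
The APD is proportional to $\mathcal L\pi$ and is the law of $\theta$ given $(z,\xi)$. The SPD is proportional to $\mathcal L_D^C\pi$ and is the law of $\theta$ given $(z,D)$. The *risk* of $D$ is
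$$
\mathcal R(D)=\mathbb E\,\mathrm{KL}(\mathrm{APD}\,\|\,\mathrm{SPD})=I(\theta;\xi\mid z)-I(\theta;D\mid z),\tag{1}
$$
where $I$ denotes mutual information. Thus the averaged criterion of Damblin et al. (2018) ranks designs in the same way as the information gain of Oliveira et al. (2024).

Let $V(\tau)$ be the prior covariance of $G(\tau)$. The bounds involve
$$
\Lambda=\sup_\tau\tfrac12\log\det\big(I_n+\lambda^{-2}V(\tau)\big)\le\tfrac n2\log(1+\sigma^2/\lambda^2)
$$
and
$$
H=\min\Big\{\Lambda,\ \log\mathbb E\Big[\Big(\tfrac{d\,\mathrm{APD}}{d\pi}(\theta)\Big)^{1/2}\Big]\Big\}.
$$
Both terms in (1) are at most $I(z;\xi\mid\theta)\le\Lambda$.

*Remark 1.* The number $H$ measures the logarithmic size of the parameter space. If $\mathcal T$ is finite, then $H\le\frac12\log|\mathcal T|$. If $\pi$ is uniform on $[0,1]^p$ and $\mathbb E\,(Y(x_i,\tau)-Y(x_i,\tau'))^2\le c_Y^2|\tau-\tau'|^2$, then
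$$
H\le1+\tfrac p4\log(1+2np\,c_Y^2/\lambda^2).
$$
To see this, take a subcube $Q\ni\theta$ of side $\min\{1,\lambda/(c_Y\sqrt{2np})\}$. By Jensen's inequality, the square root of the APD density at $\theta$ is at most $|Q|^{-1/2}$ times the average over $Q$ of $(\mathcal L(\theta)/\mathcal L(\tau))^{1/2}$. The latter quantity has mean $\mathbb E\exp(3|G(\tau)-G(\theta)|^2/8\lambda^2)$. This is at most $e$, because the Gaussian vector $(G(\tau)-G(\theta))/\lambda$ has second moment at most $1/2$.

**Main goal of the paper.** We compare designs through their risks, and also in a way that does not depend on a loss function. Say that $D'$ *$\eta$-reproduces* $D$ if one can generate from $(z,D')$ an artificial transcript $\tilde D$ such that the laws of $(\theta,z,\tilde D)$ and $(\theta,z,D)$ are within $\eta$ in total variation. Any estimate, test or decision about $\theta$ based on $D$ can then be imitated from $D'$, at an extra expected cost of at most $\eta$ for every loss with values in $[0,1]$.

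Say that $D'$ *matches $D$ within $\eta$* if, in addition, $\mathcal R(D')\le\mathcal R(D)+\eta$. The question is how large a restricted $D'$ must be.

## 3 Restricted designs for calibration

Throughout this section $M\ge1$, $0<\eta\le1/2$, and
$$
L=\log\frac{2+n\sigma^2/\lambda^2}{\eta}.
$$

**Arbitrary covariances.** One restricted design serves against all competitors.

---

**Algorithm 1.** Start with no runs. For $k=1,\dots,K$:

**Step 1.** Draw $\tau_k$ from the current SPD.

**Step 2.** Run the code at $(x_i,\tau_k)$ for $i=1,\dots,n$.

**Step 3.** Update the GPE.

---

Call this design $D_K$. Its size is $nK$.

**Theorem 1.** *In the model of Section 2, let $D$ be any design of size $M$.*

*(a) If $K\ge CM(\Lambda+L)L/\eta^2$, then $D_K$ $\eta$-reproduces $D$.*

*(b) If $K\ge CM(\Lambda+L)(H+L)L/\eta$, then $\mathcal R(D_K)\le\mathcal R(D)+\eta$.*

Since $\Lambda+L\le2nL$, the numbers of runs are $O(n^2ML^2/\eta^2)$ in (a) and $O(n^2M(H+L)L^2/\eta)$ in (b).

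The proof is given after the conclusion. It first blurs the outputs of $D$ slightly, so that they contain only $O(ML)$ nats about the code. It then shows that, as long as these outputs would still change the SPD appreciably, an iteration of Algorithm 1 reveals at least of order $1/(\Lambda+L)$ nats of them. The difficulty is that $D$ may steer its runs toward the true $\theta$, whereas $\tau_k$ is drawn independently of $\theta$ given the past. Lemma 3 deals with this.

**Cases where the price is lower.**

**Theorem 2.** *In the model of Section 2, let $D$ be a design of size $M$.*

*(a) If the covariance is separable, a restricted design of size $nM$ matches $D$ within $0$.*

*(b) If $D$ is one-shot, a restricted one-shot design of size at most $CnML/\eta^2$ matches $D$ within $\eta$.*

*(c) Suppose that the covariance is separable, that $\mathcal X=[0,1]^d$, and that $k_{\mathcal X}$ is a product of univariate Matérn correlations with half-integer smoothness. Suppose that $\mathbf X^f$ is a Cartesian grid, not necessarily regular, whose coordinate gaps are at least $h\in(0,1]$. Then a restricted design of size at most*
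$$
C'M\big(L+\log(nM/h)\big)^d
$$
*matches $D$ within $\eta$, where $C'$ depends only on $k_{\mathcal X}$.*

*Proof of (a).* Put $Y_c=Y-m$, and let $\omega_i(x)$ be the kriging weights of $k_{\mathcal X}$ for the locations $\mathbf X^f$. Write
$$
Y_c(x,\tau)=\sum_{i=1}^n\omega_i(x)Y_c(x_i,\tau)+Z(x,\tau).\tag{2}
$$
By separability, $Z$ is uncorrelated with every $Y(x_j,\tau')$. It is therefore independent of $\theta$, $z$ and the restriction of $Y$ to $\mathbf X^f\times\mathcal T$, taken jointly. Replacing $Z$ by an independent simulated copy leaves the joint law of $(\theta,z,Y)$ unchanged. Each value of the new process costs at most $n$ restricted runs, and applying $D$ to it reproduces $D$ exactly. The risk inequality follows from (1) and data processing. ∎

Parts (b) and (c) are proved after the conclusion.

*Remark 2.* When $d=1$, every set of distinct field locations is a grid. For a product Matérn 5/2 emulator with one control variable, part (c) shows that the restriction costs at most a logarithmic factor.

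## 4 Two academic examples

**A linear gap.** The first example uses the Gaussian correlation and field experiments that vary one factor at a time. Let $\mathcal X=[0,1]^n$ and $x_i=\sqrt{\log2}\,e_i$, where $e_i$ is the $i$-th basis vector. Let $\mathcal T=\mathbb R$, $\pi=\mathcal N(0,1)$, $\lambda=5$ and $Y(x,\tau)=\tau+U(x)$, where $U$ is centered with covariance $\exp(-|x-x'|^2/2)$. The covariance of $Y$ is separable.

**Proposition 3.** *In this example, the single run at $(0,0)$ has risk at most $0.01$. Every restricted design of size $M'$ has risk at least*
$$
\frac12\log\frac{n}{75(M'+1)}.
$$

*Proof.* We can write $U(x_i)=(U_0+U_i)/\sqrt2$, where $U_0=U(0),U_1,\dots,U_n$ are independent standard normal variables. All posteriors of $\theta$ are Gaussian, so the risk is half the expected log-ratio of the precisions of the APD and the SPD.

The APD has precision $1+n/\lambda^2$. Given $U_0$, the SPD has precision $1+n/(\lambda^2+\frac12)$, so the risk is at most $1/(4\lambda^2)$. After runs at $k\le M'$ distinct field locations, the common term $U_0/\sqrt2$ still has kriging variance $1/(2k+2)$. The visited locations contribute $k/\lambda^2$ to the precision of the SPD, and all the others together contribute at most $2k+2$. With the prior, the total is at most $3(k+1)$. ∎

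Hence the factor $n$ in Theorem 2(a) and (b) is necessary.

**A quadratic gap.** By Theorem 2, a larger gap requires both a non-separable covariance and a design that uses the data. It is enough to add a short-range component to the Gaussian covariance:
$$
\operatorname{Cov}(Y(v),Y(v'))=e^{-|v-v'|^2/2}+k_0(|v-v'|).\tag{3}
$$
Here $k_0$ is a smooth isotropic correlation function with small compact support, such as the normalized self-convolution of a radial bump.

**Theorem 4.** *Let $d$ be an even divisor of $n\ge2$, and suppose that $M\ge C\log n$ and $d\ge C\log^3(nM)$. There are $n$ distinct field locations in the unit ball $\mathcal X$ of $\mathbb R^d$, a finite set $\mathcal T\subset\mathbb R^p$ with $p\le C\log n$, and a centered prior with covariance (3), such that the following holds for $\lambda=1$ and uniform $\pi$.*

*(a) A design of size at most $M$, whose inputs depend only on $z$, has risk at most $(nM)^{-2}$. It identifies $\theta$ with probability at least $1-(nM)^{-3}$.*

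*(b) Every restricted design of size at most $c\,ndM/\log^8(nM)$ has risk at least $1$. It identifies $\theta$ with probability at most $1/4$.*

In this example $\Lambda\le n$ and $H\le C\log(nM)$. For $d=n$ and fixed $\eta$, both parts of Theorem 1 are therefore sharp up to logarithmic factors, for all budgets $M$ from $C\log n$ to $\exp(cn^{1/3})$.

The construction is easiest to describe when $d=n$. The field locations lie within a distance of about $n^{-1/2}$ of the origin, up to logarithms. Each measurement $z_i$ then carries a faint trace of one partial derivative of the smooth component of the code at $\theta$. Against the short-range component, about $n$ restricted runs are needed to learn one such derivative. A fixed fraction of the $n$ derivatives must be learned before they say anything about $\theta$. A free design instead moves a unit distance in a direction computed from $z$, and reads the relevant combination of derivatives in two runs.

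*Remark 3.* The proof uses only finitely many values of $x$. Relabeling them by points of $[0,1]$ and interpolating $Y$ linearly gives a continuous, non-stationary covariance with the same properties. Among all continuous covariances, the exponent is thus 2 in every dimension.

## 5 Conclusion

Although the surrogate posterior depends on the emulator only at the field locations, the most useful runs may lie elsewhere. In the Gaussian model, restriction to these locations costs a factor $n^2$ in the worst case, up to the logarithmic terms of Theorem 1. The exponent drops to 1 under separability or against one-shot designs, and the cost is polylogarithmic in the Matérn setting of Theorem 2(c). The examples indicate when a free search is worthwhile: the field locations are sparse in a high-dimensional space, or they cover a narrow range over which fine-scale variation hides the trend of the code.

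The results are averages over the prior, with fixed hyperparameters, and they count code runs only. They do not cover a fixed code with re-estimated hyperparameters. Two further questions remain open. One is the exact price for stationary covariances when $d\ll n$, where our bounds are $nd$ and $n^2$. The other is whether the factor $H+L$ in Theorem 1(b) can be removed.

## Proof of Theorem 1

Rescale so that $\lambda=1$, and put $S=n\sigma^2$, so that $H\le\Lambda\le S/2$. Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use $\mathrm{TV}\le d_H$, $d_H^2\le2\,\mathrm{TV}$, $d_H^2\le\mathrm{KL}$ and the convexity of $d_H^2$.

Let $\xi^\circ$ be an independent copy of $\xi$, and let $\Xi=(\xi,\xi^\circ)$. A *record* $F$ consists of $z$ and finitely many sequentially chosen linear measurements of $\Xi$, together with the random choices made so far.

Let $Q$ be the measure under which $\theta\sim\pi$, $z$ has Lebesgue measure, and $\Xi$ and the seeds have their prior laws, all independently. The true law has density $\mathcal L(\theta)$ with respect to $Q$. Under $Q$, the law of $\Xi$ given $F$ is the kriging law $P_0$, which is standard Gaussian in the directions not yet measured. Put $\mathcal L^C_F(\tau)=\mathbb E_0\mathcal L(\tau)$. By Bayes' formula, under the true law:

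- the law of $\theta$ given $F$ is $q_F\propto\mathcal L_F^C\,\pi$;
- the law of $\Xi$ given $F$ and $\theta=\tau$ is $P_\tau=(\mathcal L(\tau)/\mathcal L^C_F(\tau))\,P_0$;
- the law of $\Xi$ given $F$ is $\bar P=\int P_\tau\,q_F(d\tau)$.

Set $J_F(\tau)=\mathrm{KL}(P_\tau\|P_0)$. The subscript $\varnothing$ denotes the record containing only $z$. Diagonalizing $V(\theta)$ and computing one-dimensional Gaussian integrals gives
$$
\mathbb E\big[\mathcal L(\theta)/\mathcal L^C_\varnothing(\theta)\,\big|\,\theta\big]=\det(I_n+V(\theta))\le e^{2\Lambda}.\tag{4}
$$

### Three lemmas

**Lemma 1.** *Let $0<\alpha\le1/2$ and $H_\alpha=2H+4\log(1/\alpha)$.*

*(a) For records $F\subset F'$, we have $I(\theta;F'\mid F)\le CH_\alpha\big(\mathbb E\,d_H^2(q_{F'},q_F)+\alpha\big)$.*

*(b) If $D$ is a design and the laws of $(\theta,z,\tilde D)$ and $(\theta,z,D)$ are within $\alpha$ in total variation, then $I(\theta;D\mid z)\le I(\theta;\tilde D\mid z)+C\alpha H_\alpha$.*

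*Proof.* Let $R=(dq_{F'}/dq_F)(\theta)$. We first show that $\mathbb ER^{1/4}\le e^{H/2}$. Write
$$
R=\frac{\mathcal L^C_{F'}(\theta)}{\mathcal L^C_\varnothing(\theta)}\cdot\frac{\int\mathcal L^C_\varnothing\,d\pi}{\int\mathcal L^C_{F'}\,d\pi}\cdot\frac{dq_\varnothing}{dq_F}(\theta).
$$
The first factor has mean at most $e^{2\Lambda}$, by (4) and Jensen's inequality. The other two have mean 1. Hölder's inequality gives $\mathbb ER^{1/4}\le e^{\Lambda/2}$.

Also $R=(dq_{F'}/d\pi)(\theta)\cdot(d\pi/dq_F)(\theta)$. The second factor has mean 1. The square root of the first has mean $\mathbb E\int(dq_{F'}/d\pi)^{3/2}d\pi$, which can only increase if $q_{F'}$ is replaced by the APD. The Cauchy–Schwarz inequality gives the bound for the other term in the definition of $H$. Consequently
$$
\mathbb P(\log R>H_\alpha)\le\alpha,\qquad\mathbb E(\log R-H_\alpha)^+\le4\alpha.
$$

For (a), write the KL divergence as the integral of $x\log x-x+1$ against $q_F$, where $x=dq_{F'}/dq_F$. Where $\log x\le H_\alpha$, use $x\log x-x+1\le C(1+\log^+x)(\sqrt x-1)^2$. The rest contributes at most $(H_\alpha+4)\alpha$ in expectation.

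For (b), take $R=(dq_D/dq_\varnothing)(\theta)$ and $f=\min\{H_\alpha,\log((1-\alpha)R+\alpha)\}$, viewed as a function of $(\theta,z,D)$. It takes values in $[\log\alpha,H_\alpha]$, so
$$
I(\theta;D\mid z)\le\mathbb Ef(\theta,z,D)+6\alpha\le\mathbb Ef(\theta,z,\tilde D)+C\alpha H_\alpha.
$$
Since $\int e^f\,dq_\varnothing\le1$, Gibbs' inequality gives $\mathbb Ef(\theta,z,\tilde D)\le I(\theta;\tilde D\mid z)$. ∎

**Lemma 2.** *(a) Along an increasing sequence of records $F_j$, we have $\mathbb P\big(\max_jJ_{F_j}(\theta)>2\Lambda+2t\big)\le e^{-t}$.*

*(b) Given a record $F$, let $w$ be a further linear measurement with positive variance under $P_0$. Let $\rho^2(\tau)$ be the fraction of this variance explained by $G(\tau)$. The KL divergence between the laws of $w$ under $P_\tau$ and $P_0$ is at most $\rho^2(\tau)J_F(\tau)$.*

*Proof.* (a) Put $X_j=\mathbb E_0[\mathcal L(\theta)^2]/\mathcal L^C_{F_j}(\theta)^2$, with $P_0$ computed from $F_j$. Jensen's inequality gives $J_{F_j}(\theta)\le\log X_j$. Given $(\theta,z)$, both $\mathbb E_0[\mathcal L(\theta)^2]/\mathcal L^C_{F_j}(\theta)$ and $1/\mathcal L^C_{F_j}(\theta)$ are martingales under the true law. Their geometric mean $\sqrt{X_j}$ is a supermartingale. Started from the empty record, its initial mean is at most $e^\Lambda$ by (4). Apply the maximal inequality.

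(b) Standardize $w$ under $P_0$ and write $w=\rho w_1+\sqrt{1-\rho^2}\,w_2$. Here $w_1$ is a standardized affine function of $G(\tau)$, and $w_2$ is standard normal and independent of $G(\tau)$. Since $dP_\tau/dP_0$ depends only on $G(\tau)$, the description of $w_2$ remains true under $P_\tau$. Let $w_1\sim\mathcal N(a,s)$ under $P_\tau$, and let $\psi(s)=s-1-\log s$. The divergence is
$$
\tfrac12\big(\rho^2a^2+\psi(1-\rho^2+\rho^2s)\big)\le\tfrac12\rho^2\big(a^2+\psi(s)\big)\le\rho^2J_F(\tau),
$$
by convexity of $\psi$ and data processing. ∎

The next lemma removes the dependence between the parameter and the path of a sequential experiment. Its first step is a localization of a type familiar for Hellinger processes (Jacod and Shiryaev, 2003; see also Foster et al., 2021).

**Lemma 3.** *Let $P_0$ and $(P_\tau)$ be laws of a sequence $(w_1,\dots,w_M)$, let $q$ be a probability measure on the index $\tau$, and let $\bar P=\int P_\tau\,q(d\tau)$. Let $c_j(\tau)$ be the KL divergence between the conditional laws of $w_j$ given $w_1,\dots,w_{j-1}$ under $P_\tau$ and $P_0$. Then*
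$$
\int d_H^2(P_\tau,P_0)\,q(d\tau)\le C\int\mathbb E_{\bar P}\min\Big\{1,\sum_{j\le M}c_j(\tau)\Big\}\,q(d\tau).
$$

*Proof.* Put $A_j(\tau)=\min\{1,\sum_{i\le j}c_i(\tau)\}$, which is known before step $j$. Fix $\tau$ and write $A=A_M(\tau)$. Let $\tilde P$ use the transitions of $P_\tau$ before the first $j$ with $\sum_{i\le j}c_i(\tau)>1$, and those of $P_0$ from that step on. Both $\mathrm{TV}(P_\tau,\tilde P)$ and $\mathrm{KL}(\tilde P\|P_0)$ are at most $\mathbb E_{\tilde P}A$. The Donsker–Varadhan inequality gives
$$
2\,\mathbb E_{\tilde P}A\le\mathrm{KL}(\tilde P\|P_0)+\log\mathbb E_0e^{2A}\le\mathbb E_{\tilde P}A+(e^2-1)\,\mathbb E_0A.
$$
By the triangle inequality,
$$
d_H^2(P_\tau,P_0)\le(1+\sqrt2)^2\,\mathbb E_{\tilde P}A\le38\,\mathbb E_0A_M(\tau).\tag{5}
$$

It remains to replace $P_0$ by $\bar P$ on the right. Put $a_j=\int A_j\,dq$, $b=1/152$ and $v=\min\{a_M,b\}$. Let $T$ be the first $j$ with $a_j>b$, or $\infty$ if there is none. Let $P_\tau^T$ use the transitions of $P_\tau$ before $T$ and those of $P_0$ from $T$ on, and put $\bar P^T=\int P^T_\tau\,q(d\tau)$.

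Applying (5) to each $P^T_\tau$ and using convexity gives $d_H^2(\bar P^T,P_0)\le38\,\mathbb E_0v$. The variable $v$ is determined by the path before $T$, so it has the same law under $\bar P^T$ and $\bar P$. Since $0\le v\le b$, the triangle inequality in $L^2$ gives
$$
\sqrt{\mathbb E_0v}\le\sqrt{\mathbb E_{\bar P}v}+\sqrt b\,d_H(\bar P^T,P_0)\le\sqrt{\mathbb E_{\bar P}a_M}+\tfrac12\sqrt{\mathbb E_0v}.
$$
Hence $\mathbb E_0a_M\le\mathbb E_0v/b\le(4/b)\,\mathbb E_{\bar P}a_M$. Integrating (5) against $q$ finishes the proof. ∎

### Blurring the competitor

Set $\alpha=c_*(\eta/(2+S))^2$ and $\delta=\alpha/\sqrt{1+S}$, where $c_*$ is a small absolute constant. Then $\log(1/\alpha)$ and $\log(1/\delta)$ are $O(L)$. By the choice of $c_*$, both $\sqrt\alpha$ and $\alpha H_\alpha$ are as small a fraction of $\eta$ as we wish.

Let $\xi'=\sqrt{1-\delta^2}\,\xi+\delta\xi^\circ$, and define $Y'$ and $G'$ from $\xi'$. Let $W$ be the transcript of the rule $D$ applied to the data $z$ and the code $Y'$, with a seed independent of Algorithm 1.

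If $z$ were replaced by $G'(\theta)+\epsilon$, the triple $(\theta,z,W)$ would have exactly the law of $(\theta,z,D)$. Moreover $\mathbb E|G(\theta)-G'(\theta)|^2\le2\delta^2S$, and $\mathrm{TV}(\mathcal N(u,I_n),\mathcal N(u',I_n))\le|u-u'|/2$. Therefore
$$
\mathrm{TV}\big(\mathrm{law}(\theta,z,W),\mathrm{law}(\theta,z,D)\big)\le\alpha.\tag{6}
$$

Apply the Gram–Schmidt procedure to the feature vectors selected along $W$. A run whose feature vector lies in the span of the earlier ones reveals nothing, and we ignore it. Observing $W$ is then equivalent to observing its seed and at most $M$ successive measurements
$$
w_j=\langle u_j,\Xi\rangle,\qquad u_j=\big(\sqrt{1-\delta^2}\,\varphi_j,\ \delta\varphi_j\big),
$$
where the $\varphi_j$ are orthonormal and sequentially chosen.

### The information budget

Let $F_k$ be the record after $k$ iterations of Algorithm 1, and let $E_k\subset\ell^2\oplus\{0\}$ be the span of its feature vectors. Define
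$$
\Psi_k=-\sum_j\log\operatorname{dist}^2\big(u_j,\ E_k+\operatorname{span}(u_1,\dots,u_{j-1})\big).
$$
The second components of the $u_j$ show that each distance lies in $[\delta,1]$. Thus $0\le\Psi_k\le2M\log(1/\delta)$ on every path.

Let $\rho^2_{k,j}(\tau)$ be the fraction in Lemma 2(b) for the measurement $w_j$ and the record $(F_k,w_1,\dots,w_{j-1})$. Adding the $n$ runs at $\tau$ multiplies the $j$-th squared distance by $1-\rho^2_{k,j}(\tau)$. Hence
$$
\Psi_{k+1}-\Psi_k\ge\sum_j\rho^2_{k,j}(\tau_{k+1}).
$$
Given $F_k$, the draw $\tau_{k+1}$ has law $q_{F_k}$ and is independent of $W$. Therefore
$$
\sum_{k<K}\mathbb E\Delta_k\le2M\log(1/\delta),\qquad\text{where }\ \Delta_k=\int\mathbb E\Big[\sum_j\rho^2_{k,j}(\tau)\,\Big|\,F_k\Big]\,q_{F_k}(d\tau).\tag{7}
$$

### What the competitor can still add

Fix $k$, condition on $F_k$, and write $q=q_{F_k}$. In this paragraph $P_0$, $P_\tau$ and $\bar P$ denote the induced laws of $W$. The seed has the same law under all of them.

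Put $B=2\Lambda+2\log(1/\alpha)$. Let $P'_\tau$ use the transitions of $P_\tau$ until $J(\tau)$, computed from the current record $(F_k,w_1,\dots,w_{j-1})$, first exceeds $B$. From that step on it uses those of $P_0$. Set $e_k=\int\mathrm{TV}(P_\tau,P'_\tau)\,dq$. Lemma 2(a) gives $\mathbb Ee_k\le\alpha$.

By Lemma 2(b), the conditional divergences of $P'_\tau$ from $P_0$ are at most $B\rho^2_{k,j}(\tau)$. The mixture of the $P'_\tau$ is within $e_k$ of $\bar P$ in total variation, and the integrand in Lemma 3 is bounded by 1. That lemma therefore gives
$$
\int d_H^2(P'_\tau,P_0)\,dq\le C(B\Delta_k+e_k).
$$
The same bound then holds with $P_\tau$ in place of $P'_\tau$.

The squared Hellinger distance between the conditional law of $(\theta,W)$ and the product of its marginals can be computed by conditioning on either variable. With the triangle inequality and convexity, this gives
$$
\mathbb E\big[d_H^2(q_{F_k,W},q_{F_k})\,\big|\,F_k\big]=\int d_H^2(P_\tau,\bar P)\,dq\le4\int d_H^2(P_\tau,P_0)\,dq\le C(B\Delta_k+e_k).
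$$
By (7), some deterministic $k<K$ satisfies
$$
\Gamma:=\mathbb E\,d_H^2(q_{F_k,W},q_{F_k})\le C\,\frac{BM\log(1/\delta)}{K}+C\alpha.\tag{8}
$$

For (a), draw $\tilde D$ from the conditional law of $W$ given $F_k$. The laws of $(\theta,z,\tilde D)$ and $(\theta,z,W)$ are within $\sqrt\Gamma$ in total variation. Since $B=O(\Lambda+L)$, (6) and (8) give the claim.

For (b), the chain rule gives $I(\theta;F_k\mid z)\ge I(\theta;W\mid z)-I(\theta;W\mid F_k)$. Together with (1), (6) and Lemma 1(b), this yields
$$
\mathcal R(D_K)\le\mathcal R(D_k)\le\mathcal R(D)+I(\theta;W\mid F_k)+C\alpha H_\alpha.\tag{9}
$$
Lemma 1(a) bounds the middle term by $CH_\alpha(\Gamma+\alpha)$. Since $H_\alpha=O(H+L)$, (8) completes the proof. ∎

## Proof of Theorem 2, parts (b) and (c)

We keep $\alpha$, $\delta$ and $W$ as above.

**Part (b).** Draw $\tau_1,\tau_2,\dots$ independently from $\pi$, and let $D'_k$ consist of the runs at $\mathbf X^f\times\{\tau_1,\dots,\tau_k\}$. As $D$ is one-shot, $\theta$ is independent of $(W,D'_k)$. Hence
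$$
I(\theta;W\mid z,D'_k)\le I(z;W\mid\theta,D'_k)\le I(G(\theta);W\mid\theta,D'_k)=I(D'_{k+1};W\mid D'_k).
$$
The right-hand sides sum over $k<K$ to $I(D'_K;W)\le I(\xi;W)\le M\log(1/\delta)$.

Take $K=\lceil2M\log(1/\delta)/\eta^2\rceil$. For some $k<K$ and some fixed values of $\tau_1,\dots,\tau_k$, the left-hand side is at most $\eta^2/2$. The argument for (9) gives the risk bound. Drawing $\tilde D$ from the law of $W$ given $(z,D'_k)$ gives the reproduction, by Pinsker's inequality and (6).

**Part (c).** We localize the weights in (2) by a standard energy argument (compare Hangelbroek et al., 2010).

First let $d=1$ and $x_1<\dots<x_n$. For smoothness $r-\frac12$, the reproducing kernel Hilbert space $\mathcal H$ on $\mathbb R$ has squared norm $\sum_{k=0}^rc_k\int|f^{(k)}|^2$ with $c_k>0$. Call the same expression over an interval the energy of $f$ on that interval. The weight $\omega_i$ is the function of least norm that equals 1 at $x_i$ and 0 at the other field locations. Comparison with a bump gives $\|\omega_i\|\le C'h^{-r}$.

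For $t\ge0$, consider the window $I_t=[x_{i+1+tr},x_{i+1+(t+1)r}]$, of length $l\le1$. It contains $r+1$ zeros of $\omega_i$, so Rolle's theorem gives
$$
\|\omega_i^{(k)}\|_{L^2(I_t)}\le l^{\,r-k}\|\omega_i^{(r)}\|_{L^2(I_t)},\qquad k\le r.
$$
Take a smooth cutoff $\chi_t$ equal to 1 to the left of $I_t$ and to 0 to its right, with $|\chi_t^{(k)}|\le C'l^{-k}$. By Leibniz' rule, the energy of $\chi_t\omega_i$ on $I_t$ is at most $C'$ times that of $\omega_i$.

Let $\mathcal E_t$ be the energy of $\omega_i$ on $[\min I_t,\infty)$. The function $\chi_t\omega_i$ has the same values as $\omega_i$ on $\mathbf X^f$, so minimality gives $\mathcal E_t\le C'(\mathcal E_t-\mathcal E_{t+1})$. Thus $\mathcal E_t$ decays geometrically, and $\|(1-\chi_t)\omega_i\|^2\le C'\mathcal E_t$.

Cut $\omega_i$ at the $t$-th window on each side where that window exists. For general $d$, take tensor products. This gives functions $\tilde\omega_i$ that agree with $\omega_i$ on $\mathbf X^f$, of which at most $C'(t+1)^d$ are nonzero at any point. They satisfy
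$$
\beta:=\sum_i\|\tilde\omega_i-\omega_i\|_{\mathcal H}\le C'nh^{-C'}e^{-t/C'}.
$$

Define $\tilde Y$ by replacing $\omega_i$ with $\tilde\omega_i$ in (2), and $Z$ with an independent copy. It coincides with $Y$ on $\mathbf X^f\times\mathcal T$, and each of its values costs at most $C'(t+1)^d$ restricted runs. Let $\tilde D$ be the transcript of the rule $D$ applied to $z$ and $\tilde Y$.

The operator $f\mapsto\sum_if(x_i)(\tilde\omega_i-\omega_i)$ has norm at most $\beta$ on $\mathcal H$. The same is true of its tensor product with the identity in $\tau$. So, for $\beta\le1/2$, the covariance matrices of $Y$ and $\tilde Y$ at any finite set of inputs satisfy
$$
(1-\beta)^2\Sigma\preceq\tilde\Sigma\preceq(1+\beta)^2\Sigma.
$$

Regard the evaluation of $G(\theta)$ followed by $D$ as a sequential design of $n+M$ runs. Omit the runs determined by earlier ones, which obey the same linear relations under both priors. If $y$ is the centered vector of outputs, the log-likelihood ratio between the two transcripts is
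$$
\tfrac12\log\frac{\det\tilde\Sigma}{\det\Sigma}+\tfrac12y^T(\tilde\Sigma^{-1}-\Sigma^{-1})y\le C\beta\big(n+M+y^T\Sigma^{-1}y\big).
$$
Under the true prior, $y^T\Sigma^{-1}y$ is the sum of the squared standardized innovations, so its mean is at most $n+M$. By Pinsker's inequality, the laws of $(\theta,z,D)$ and $(\theta,z,\tilde D)$ are within $C\sqrt{\beta(n+M)}$. This is at most $\alpha$ for some $t\le C'(L+\log(nM/h))$. Lemma 1(b), data processing and (1) give the risk bound. ∎

## Proof of Theorem 4

### Construction

Put $L_0=\log(nM)$, $r=n/d$, $\ell=\lceil3\log_2n\rceil$ and $N=\lfloor M/(2\ell+2)\rfloor\ge1$. Let $\mathcal T\subset\mathbb R^{\ell+1}$ consist of the points
$$
\tau_{j,b}=\Big(j\sqrt{2\log(10N)},\ \sqrt{2/\ell}\;b\Big),\qquad1\le j\le N,\quad b\in\{0,1\}^\ell.
$$
We call $j$ the cluster of $\tau_{j,b}$. The correlation $\kappa(\tau,\tau')=e^{-|\tau-\tau'|^2/2}$ equals $e^{-k/\ell}$ for points of one cluster at Hamming distance $k$. It is at most $1/(10N)$ across clusters. Also $|\mathcal T|\ge n^3N$.

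Let $a=C_0\ell\sqrt{L_0/n}$, where $C_0$ is a large absolute constant. With $C$ large enough in the hypotheses, $ra^2\le1/4$ and $n$ is as large as needed below. Divide the field locations into $d$ groups of $r$, and place group $g$ close to $ae_g$.

Only inputs in the finite set $(\mathbf X^f\cup\{\pm d^{-1/2}\}^d)\times\mathcal T$ will be used. Choose the support of $k_0$ so small that its contribution to their covariance matrix is the identity. As each group shrinks to its center, this matrix converges to a nonsingular limit. The joint law of $\theta$, $z$ and these outputs therefore converges in total variation. It suffices to prove, in the limit model, an error probability of at most $\frac12(nM)^{-3}$ in (a) and a success probability of at most $1/5$ in (b). The risks are deduced at the end.

In the limit model, for a location $x_i$ in group $g$,
$$
Y(x_i,\tau)=\bar\gamma\,U_0(\tau)+\gamma\,U_g(\tau)+\zeta_i(\tau),\qquad\bar\gamma^2=e^{-a^2},\quad\gamma^2=1-e^{-a^2}\le a^2.
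$$
Here $U_0,\dots,U_d$ are independent centered Gaussian processes with covariance $\kappa$. The $\zeta_i(\tau)$ are standard normal, independent of these processes and of each other. Put $s^2=2+r\gamma^2\in[2,3]$, and let $y_g$ be $r^{-1/2}$ times the sum of the $z_i$ in group $g$.

### The free design

Define a unit vector $x$ by
$$
x^{(2g-1)}=-x^{(2g)}=d^{-1/2}\operatorname{sign}(y_{2g-1}-y_{2g}),\qquad g\le d/2.
$$
The differences $y_{2g-1}-y_{2g}$ are independent $\mathcal N(0,2s^2)$ variables. Gaussian concentration gives $\langle x,y\rangle\ge\sqrt d/2$ with probability at least $1-e^{-cd}$.

The design observes $w(\tau)=Y(x,\tau)-Y(-x,\tau)$ at all $\tau_{j,b}$ such that $b$ has at most one nonzero entry. This takes $2N(\ell+1)\le M$ runs.

For a fixed $x$ of the above form and a location in group $g$,
$$
\operatorname{Cov}(w(\tau),z_i\mid\theta)=a'\kappa(\tau,\theta)\,x^{(g)},\qquad a'=2e^{-(1+a^2)/2}\sqrt d\,\sinh(a/\sqrt d)\ge a.
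$$
The vector of $\mathbb R^n$ equal to $x^{(g)}$ on group $g$ has zero sum. It is therefore an eigenvector of the covariance of $z$ given $\theta$, with eigenvalue $s^2$. Given $(z,\theta)$, the input $x$ is fixed, and $w(\tau)$ is Gaussian with variance at most 4 and mean $A\kappa(\tau,\theta)$, where
$$
A=a'\sqrt r\,\langle x,y\rangle/s^2.
$$
On the event above, $A\ge a\sqrt n/6=C_0\ell\sqrt{L_0}/6$. For large $C_0$, a union bound shows that this event holds and all observed $w(\tau)$ are within $A/(12\ell)$ of their means, except with probability at most $\frac12(nM)^{-3}$.

In that case $\theta$ is recovered. The mean of $w(\tau_{j,0})$ is at least $A/e$ for the true cluster and at most $A/10$ for the others, so the largest value identifies the cluster. Within it, the mean of $w(\tau_{j,e_k})-w(\tau_{j,0})$ has absolute value at least $A/(e\ell)$. It is positive exactly when the $k$-th bit of $\theta$ is 1.

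### Restricted designs

Consider a restricted design of size $M'\le c\,ndM/L_0^8$, followed by an estimate $\hat\theta$. We reveal the whole process $U_0$ to it, which can only help. Let $q$ be the law of $\theta$ given $(z,U_0)$.

*Step 1: $q$ is spread out.* Given $U_0$, the statistic $t=(n\bar\gamma)^{-1}\sum_iz_i$ is sufficient for $\theta$. It has law $\mathcal N(U_0(\theta),v)$ with $v=s^2/(n\bar\gamma^2)$. Put
$$
R(\tau)=\frac{\mathcal N(t;U_0(\tau),v)}{\mathcal N(t;0,1+v)},
$$
and let $\bar R$ be its average over $\mathcal T$. Then $q(\tau)=R(\tau)/(|\mathcal T|\bar R)$ and $\mathbb E[1/\bar R]=1$. A Gaussian integral gives
$$
\mathbb E[R(\tau)\mid\theta]=\Big(1-\frac{\kappa(\tau,\theta)}{1+v}\Big)^{-1}.
$$
This is at most $n$ for $\tau=\theta$, and at most $4\ell/(k+1)$ at Hamming distance $k\ge1$ in the cluster of $\theta$. For $k$ binomial with parameters $\ell$ and $1/2$, the mean of $1/(k+1)$ is at most $2/\ell$. So the average of $R$ over the cluster of $\theta$ has mean at most 9.

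Put $y_g(\tau)=y_g-\sqrt r\,\bar\gamma\,U_0(\tau)$. The variables $y_g(\theta)$ have law $\mathcal N(0,s^2)$. Let $\mathcal T_0$ be the set of $\tau$ such that
$$
q(\text{cluster of }\tau)\le\frac{C_1}N,\qquad q(\tau)\le\frac{C_1n}{|\mathcal T|},\qquad\max_gy_g(\tau)^2\le C_1\log n.
$$
This set depends only on $(z,U_0)$. By Markov's inequality and a Gaussian tail bound, $\mathbb P(\theta\in\mathcal T_0)\ge0.9$ for a large absolute constant $C_1$.

*Step 2: the smooth component reveals little.* Fix $(z,U_0)$. Let $P_0$ be the law of the transcript, including $\hat\theta$, when $U_1,\dots,U_d$ and $\zeta$ have their prior law. Let $P_\tau$ be its law given $\theta=\tau$. Let $P'_\tau$ be obtained from $P_\tau$ by replacing $\zeta_1(\tau),\dots,\zeta_n(\tau)$ with fresh independent copies. Then
$$
\frac{dP'_\tau}{dP_0}=\prod_{g=1}^d\frac{\mathcal N(y_g(\tau);\mu_g,s^2-\beta_g)}{\mathcal N(y_g(\tau);0,s^2)}.
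$$
Here $\mu_g$ is the kriging mean of $\sqrt r\,\gamma\,U_g(\tau)$ given the runs, and $\beta_g\le r\gamma^2\le1$ is the reduction in its kriging variance.

Even for a sequential design, $\mathbb E_0\mu_g=0$ and $\mathbb E_0\mu_g^2=\mathbb E_0\beta_g$. Since $s^2-\beta_g\ge2$, minus the logarithm of the $g$-th factor is at most
$$
\frac{\mu_g^2-2y_g(\tau)\mu_g}{2s^2}+\frac{(y_g(\tau)^2+\mu_g^2)\,\beta_g}4.
$$
Hence $\mathrm{KL}(P_0\|P'_\tau)\le\sum_g(1+y_g(\tau)^2)\,\mathbb E_0\beta_g$.

Because of $\zeta$, distinct runs have a covariance matrix bounded below by the identity. Therefore $\beta_g\le r\gamma^4\sum\kappa(\tau',\tau)^2$, where the sum is over the runs $(x_i,\tau')$ in group $g$. For every $\tau'$ we have $\sum_{\tau\in\mathcal T_0}q(\tau)\kappa(\tau',\tau)^2\le(C_1+1)/N$. As $P_0$ does not depend on $\tau$,
$$
\sum_{\tau\in\mathcal T_0}q(\tau)\,\mathrm{KL}(P_0\|P'_\tau)\le C\,\frac{ra^4M'\log n}N\le C\,\frac{L_0^8\,M'}{ndM}.\tag{10}
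$$

*Step 3: the true value is not found.* Let $\Omega_\tau$ be the event that the design runs the code at the parameter value $\tau$ or returns $\hat\theta=\tau$. The transcripts under $P_\tau$ and $P'_\tau$ can be coupled to agree until $\tau$ is first selected, so $P_\tau(\Omega_\tau)=P'_\tau(\Omega_\tau)$. Also $\sum_\tau P_0(\Omega_\tau)\le M'+1$. Pinsker's inequality, Jensen's inequality and (10) give
$$
\mathbb P(\hat\theta=\theta)\le0.1+\frac{C_1(M'+1)}{n^2N}+C\Big(\frac{L_0^8\,M'}{ndM}\Big)^{1/2}\le\frac15
$$
when $c$ is small enough.

### The risks

Return to distinct field locations, close enough to the limit that the probability bounds in the theorem hold. Write $\operatorname{Ent}$ for Shannon entropy. By (1),
$$
\mathcal R(D)=\operatorname{Ent}(\theta\mid z,D)-\operatorname{Ent}(\theta\mid z,\xi).
$$
For the free design, Fano's inequality gives
$$
\operatorname{Ent}(\theta\mid z,\xi)\le\operatorname{Ent}(\theta\mid z,D)\le(nM)^{-3}\log\big(e|\mathcal T|(nM)^3\big)\le(nM)^{-2}.
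$$
This proves (a). For a restricted design, $\operatorname{Ent}(\theta\mid z,D)$ is at least minus the logarithm of the best probability of identifying $\theta$, and hence at least $\log4$. Its risk is at least $\log4-(nM)^{-2}>1$, which proves (b). ∎
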